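# Sharp probability bounds for the generalized randomized singular value decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized randomized singular value decomposition (SVD) approximates a matrix $A$ from its products with Gaussian vectors of covariance $K$. Existing probability bounds for its error are one-sided and can be pessimistic by an arbitrarily large factor. Here, we bound both tails of the Frobenius error for every $A$ and $K$. The error concentrates around the residual of a ridge regression problem, with an explicit large deviation exponent determined by the eigenvalues of $AKA^*$. We then bound the failure probability from below. On any fixed input vector, the exponent of the upper tail is exact up to one sample. In the Frobenius norm, the same holds for every pair $(A,K)$, up to a factor $O(\sqrt{\log(1/\delta)})$ in the error at probability level $\delta$. The constants are explicit, and the bounds extend to Hilbert–Schmidt (HS) operators.

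## 1 Introduction

The randomized SVD is a standard method for computing low-rank approximations from matrix-vector products (Halko et al., 2011). Boullé & Townsend (2022) analyzed it for Gaussian inputs with a general covariance matrix, which can encode prior knowledge and is natural in operator learning. Their main theorem bounds the Frobenius error with high probability.

That theorem and its later refinements split the SVD of $A$ at a target rank and pay for the direction that $K$ covers worst. They therefore do not say how likely a given error is for a given problem. We address this question in two ways.

**Improvement 1.** We bound the upper and lower tails of the error using two scalar functions, an effective dimension and a ridge residual. No spectral gap, decay rate, or alignment between $A$ and $K$ is assumed.

**Improvement 2.** We show that large errors occur nearly as often as our bound allows. This holds for each pair $(A,K)$ and at all probability levels.

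The proofs identify the distribution of the error on one vector with the probability that a random subspace meets an elliptic cone. We then determine how this probability changes as the cone narrows.

**Contributions.**

1. We prove a two-sided large deviation inequality for the generalized randomized SVD (Theorem 2). Its proof also gives a strictly stronger form of the Boullé–Townsend bound (Corollary 1).
2. We find the number of samples needed to reach a prescribed tolerance, up to a lower-order term and with no loss in the tolerance (Corollary 2).
3. We prove lower bounds on the failure probability whose exponent differs from that of Theorem 2 by one sample (Theorems 3 and 4).

## 2 Background: The generalized randomized SVD

Let $A\in\mathbb R^{m\times n}$, and let $K\in\mathbb R^{n\times n}$ be symmetric positive semi-definite. The algorithm draws $\Omega\in\mathbb R^{n\times\ell}$ with independent $\mathcal N(0,K)$ columns, computes an orthonormal basis $Q$ of the range of $A\Omega$, and returns $QQ^*A$.

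For an integer $1\le k<n$, let $V_1$ contain the first $k$ right singular vectors of $A$, let $V_2$ contain the others, and let $\Sigma_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. Write $K_{ij}=V_i^*KV_j$. The bounds in this section require $K_{11}$ to be invertible.

**Theorem 1 (Boullé & Townsend, 2022, Thm. 2).** *Let $\ell=k+p$ with $p\ge4$. For all $u,t\ge1$,*
$$\|A-QQ^*A\|_{\rm F}\le\left(1+ut\sqrt{(k+p)\frac{3k}{p+1}\frac{\beta_k}{\gamma_k}}\right)\|\Sigma_2\|_{\rm F},\qquad \frac{\beta_k}{\gamma_k}=\frac{\operatorname{Tr}(K_{11}^{-1})\operatorname{Tr}(\Sigma_2^2K_{22})}{k\|\Sigma_2\|_{\rm F}^2},$$
*except with probability at most $t^{-p}+[ue^{-(u^2-1)/2}]^{k+p}$.*

Diouane et al. (2022) and Persson et al. (2024) refined this analysis. Set $S=K_{22}-K_{21}K_{11}^{-1}K_{12}$ and
$$\kappa=\operatorname{Tr}(K_{11}^{-1}),\qquad \tau=\operatorname{Tr}(\Sigma_2S\Sigma_2),\qquad \eta=\|\Sigma_2K_{21}K_{11}^{-1}\|_{\rm F}^2 .$$
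The best published probability bound that we know for general $K$ is
$$\|A-QQ^*A\|_{\rm F}^2\le\|\Sigma_2\|_{\rm F}^2+2\eta+t^2\|K_{11}^{-1}\|_2\left(\frac{3k\tau}{p+1}+\frac{2e^2u^2(k+p)}{(p+1)^2}\|\Sigma_2S\Sigma_2\|_2\right),\tag{1}$$
which fails with probability at most $2t^{-p}+e^{-u^2/2}$ (Persson et al., 2024, Thm. 2.3 and Rem. 2.4). Bounds of the same type hold for HS operators with isotropic inputs (Kressner et al., 2025) and with bounded covariance operators (Lynch-Davies & Webb, 2026).

More is known when $K=I$. Epperly & Webber (2026) give sharp worst-case bounds on the mean squared error, and Wang & Townsend (2026) find the distribution of the largest principal angle. Closest to our viewpoint, Dereziński et al. (2020) approximate the expected residual projector of correlated samples by a ridge resolvent, when the stable rank exceeds $\ell$ by a fixed factor. The ridge residual below is the quantity suggested by their result. Our concern is the tails, which an estimate of the mean does not determine.

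## 3 Probability bounds for matrices and operators

The columns of $A\Omega$ have covariance $C=AKA^*$. Let $c_j$ be its eigenvalues and $\{\varphi_j\}$ a corresponding orthonormal eigenbasis. For $\mu>0$, define the *effective dimension* and the *ridge residual* by
$$d(\mu)=\sum_j\frac{c_j}{c_j+\mu},\qquad R(\mu)=\sum_j\frac{\mu\,\|A^*\varphi_j\|^2}{c_j+\mu}=\min_X\left\{\|A-AK^{1/2}X\|_{\rm F}^2+\mu\|X\|_{\rm F}^2\right\}.$$

If $\operatorname{rank}C\le\ell$, then $A\Omega$ and $C$ almost surely have the same range, and the squared error equals $R(0+)$. We therefore assume that $\operatorname{rank}C>\ell\ge1$. For $0<k<\operatorname{rank}C$, let $\mu_k$ be the unique solution of $d(\mu_k)=k$. Our exponent is
$$J_\ell(\mu)=\frac12\int_{\mu_\ell}^{\mu}\bigl(\ell-d(s)\bigr)\frac{\mathrm ds}{s}=\frac\ell2\log\frac{\mu}{\mu_\ell}+\frac12\sum_j\log\frac{1+c_j/\mu}{1+c_j/\mu_\ell}\ \ge0 .$$

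**Theorem 2.** *Let $\mu>0$ and $k=d(\mu)$, which need not be an integer. Suppose that $p=|\ell-k|\ge4$. Then, for all $t\ge1$,*
$$\|A-QQ^*A\|_{\rm F}\le t\sqrt{R(\mu)}\qquad\text{if }\ell=k+p,$$
$$\|A-QQ^*A\|_{\rm F}\ge t^{-1}\sqrt{R(\mu)}\qquad\text{if }\ell=k-p,$$
*in each case with failure probability at most*
$$6\,t^{-p}e^{-J_\ell(\mu)}\ \le\ 6\,t^{-p}\exp\left(-\frac{p^2}{4\max\{k,\ell\}}\right).\tag{2}$$

The effective dimension takes the place of the target rank. For instance, if $\ell>5$, then $p=5$ and $t=6$ give $\|A-QQ^*A\|_{\rm F}\le6\sqrt{R(\mu_{\ell-5})}$ with probability at least $0.999$. Once $p$ is a large multiple of $\sqrt\ell$, one can take $t=1$. The squared error then lies between $R(\mu_{\ell+p})$ and $R(\mu_{\ell-p})$ with high probability, whenever these are defined. All proofs are in the appendices.

The number $2J_\ell(\mu)$ is the Chernoff exponent at $\ell$ for a sum of independent Bernoulli variables with means $c_j/(c_j+\mu)$. For complex Gaussian data, a formula of Gao et al. (1998) for a related quadratic form can be read as a tail probability of such a sum. Our proof for real data does not use that formula.

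### 3.1 Comparison with earlier bounds

Estimating $d$ and $R$ through a splitting of the SVD gives a bound in the notation of Section 2.

**Corollary 1.** *Let $k\ge1$ be an integer with $K_{11}$ invertible, and let $\ell=k+p$ with $p\ge3$. For all $t\ge1$, with failure probability at most $t^{-p}$,*
$$\|A-QQ^*A\|_{\rm F}^2\le\|\Sigma_2\|_{\rm F}^2+\eta+\frac{e\,t^2\kappa\tau}{p-2}\le\left(1+k\frac{\beta_k}{\gamma_k}\max\left\{1,\frac{e\,t^2}{p-2}\right\}\right)\|\Sigma_2\|_{\rm F}^2 .$$

For $p\ge4$, the maximum is at most $et^2/2<3u^2t^2(k+p)/(p+1)$. Corollary 1 therefore improves both the error bound and the failure probability of Theorem 1. Since $\kappa\le k\|K_{11}^{-1}\|_2$, it also gives (1) up to a factor of at most $2.3$, without the term containing $u$. Section 5 shows that Theorem 2 can be better than all three bounds by an arbitrarily large factor.

### 3.2 Number of samples for a given tolerance

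Since Theorem 2 is two-sided, it locates the sample size at which the algorithm starts to meet a tolerance.

**Corollary 2.** *Let $R(0+)<\varepsilon^2<\|A\|_{\rm F}^2$, and let $k=d(\mu)$, where $R(\mu)=\varepsilon^2$. Let $0<\delta<1$ and $L=\log(6/\delta)$. With probability at least $1-\delta$,*
$$\|A-QQ^*A\|_{\rm F}\le\varepsilon\quad\text{if }\ \ell\ge k+2\sqrt{kL}+4L,$$
$$\|A-QQ^*A\|_{\rm F}\ge\varepsilon\quad\text{if }\ \ell\le k-2\sqrt{kL}-4 .$$

Thus the single number $k$ measures the quality of a covariance at tolerance $\varepsilon$.

### 3.3 Hilbert–Schmidt operators

Let $A$ be an HS operator between real separable Hilbert spaces, and let $K$ be bounded, self-adjoint, and positive semi-definite. Then $C$ is trace class, and we interpret the columns of $A\Omega$ as independent samples from $\mathcal N(0,C)$. This covers Gaussian process inputs as well as $K=I$. All our results except Theorem 4(b) are proved in this setting too, with the HS norm in place of the Frobenius norm.

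## 4 Sharpness of the bounds

We separate the two branches of the exponent by writing
$$J_\ell^+(\mu)=\frac12\int_0^\mu(\ell-d(s))_+\frac{\mathrm ds}s,\qquad J_\ell^-(\mu)=\frac12\int_\mu^\infty(d(s)-\ell)_+\frac{\mathrm ds}s .$$
Thus $J_\ell=J_\ell^+$ for $\mu\ge\mu_\ell$, and $J_\ell=J_\ell^-$ for $\mu\le\mu_\ell$.

### 4.1 The error on a single vector

Let $N=I-QQ^*$, and for a vector $a$ let $R_a(\mu)=\mu\,a^*(C+\mu I)^{-1}a$. When $a=Ax$, the quantity $\|Na\|$ is the error of the approximation on the input $x$. All our other results follow from the next theorem.

**Theorem 3.** *For every fixed vector $a$ and every $\mu>0$,*
$$\mathbb P\{\|Na\|^2>R_a(\mu)\}\le e^{-J_\ell^+(\mu)},\qquad \mathbb P\{\|Na\|^2<R_a(\mu)\}\le e^{-J_\ell^-(\mu)}.\tag{3}$$
*If $\operatorname{rank}C>\ell+1$, then also*
$$\mathbb P\{\|Na\|^2\ge R_a(\mu)\}\ge\frac{e^{-J_{\ell+1}^+(\mu)}}{4\ell},\qquad \mathbb P\left\{\|Na\|^2\ge\frac{R_a(\mu)}8\right\}\ge\frac{e^{-J_{\ell+1}^+(\mu)}}8 .\tag{4}$$

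The exponent in the lower bounds for $\ell$ samples is exactly the exponent in the upper bound for $\ell+1$ samples. For $C=I$, (3) reduces to the classical tail bounds for the projection of a vector onto a uniformly random subspace (Dasgupta & Gupta, 2003).

### 4.2 The error in the Frobenius norm

**Theorem 4.** *Suppose that $\operatorname{rank}C>\ell+1$. Let $\mu>0$ and $\delta=e^{-J_{\ell+1}^+(\mu)}$.*

*(a) For every such pair $(A,K)$,*
$$\mathbb P\left\{\|A-QQ^*A\|_{\rm F}^2\ge\frac{R(\mu)}{64\log(272/\delta)}\right\}\ge\frac\delta{192}.$$

*(b) If $A$ is a matrix and $\varepsilon>0$, there is a pair $(\tilde A,\tilde K)$ with the same matrix $C$, and with ridge residual between $R$ and $R+\varepsilon$, whose squared error is at least $R(\mu)$ with probability at least $\delta/(4\ell)$.*

Part (a) limits what any other analysis can gain over the upper bound of Theorem 2 on any instance. The possible gain is one sample, a constant factor in the probability, and a factor $8\sqrt{\log(272/\delta)}$ in the error. Part (b) shows that the last factor cannot be gained uniformly over pairs with the same $d$ and nearly the same $R$.

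## 5 An example with a poorly covered direction

Let $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1>\dots>\sigma_n>0$, and let $K=\operatorname{diag}(\varepsilon,1,\dots,1)$ with $0<\varepsilon\le1$. For every target rank $k\ge1$, we have $\|K_{11}^{-1}\|_2=1/\varepsilon$ and $\tau=\|\Sigma_2\|_{\rm F}^2$. Hence Theorem 1, (1), and Corollary 1 all diverge as $\varepsilon\to0$.

Let $d_0$ and $R_0$ be the functions associated with $K=I$. Then $d\le d_0$ and $R\le\sigma_1^2+R_0$, and the first inequality can only increase $J_\ell^+$. The upper bound of Theorem 2 for standard Gaussian inputs therefore holds for every $\varepsilon$, with $R_0$ replaced by $\sigma_1^2+R_0$. The poorly covered direction costs only its own squared singular value.

## 6 Conclusions

We have bounded both tails of the error of the generalized randomized SVD, for all matrices, HS operators, and covariances, with an upper-tail exponent that is sharp up to one sample. A factor $O(\sqrt{\log(1/\delta)})$ remains between our upper and lower bounds for the Frobenius error of an individual pair $(A,K)$. Closing this gap would require information on the joint behavior of the errors in different directions. The proof relies on rotational invariance and does not cover sub-Gaussian inputs.

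## A Random subspaces and elliptic cones

We use two facts from conic integral geometry. Let $\mathcal L\subset\mathbb R^{r+1}$ be a closed convex cone that is not a subspace, with metric projection $\Pi$ and intrinsic volumes $\nu_0,\dots,\nu_{r+1}\ge0$. Set $\nu_j=0$ for all other $j$.

First, if $g$ is a standard Gaussian vector, then $\|\Pi g\|^2$ is a mixture of $\chi_j^2$ variables with weights $\nu_j$ (McCoy & Tropp, 2014, Thm. 3.1). Taking the expectation of $\exp((1-z^{-2})\|\Pi g\|^2/2)$ gives, for $z>0$,
$$\sum_j\nu_jz^j=(2\pi)^{-(r+1)/2}\int\exp\left(-\frac{\|\Pi x\|^2}{2z^2}-\frac{\|x-\Pi x\|^2}2\right)\mathrm dx.\tag{5}$$

Second, let $F$ be the probability that a uniformly random subspace of codimension $\ell$ contains a nonzero point of $\mathcal L$. The Crofton and Gauss–Bonnet formulas (Amelunxen et al., 2014, Sec. 5) give
$$F=2(\nu_{\ell+1}+\nu_{\ell+3}+\cdots),\qquad 1-F=2(\nu_{\ell-1}+\nu_{\ell-3}+\cdots).\tag{6}$$

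Now fix $b_1,\dots,b_r>0$ and $1\le\ell\le r$. For $s>0$, let $F(s)$ and $\nu_j(s)$ refer to the cone
$$\mathcal L_s=\Big\{(x_0,\dots,x_r):\ x_0\ge\Big(s\sum_{i=1}^rx_i^2/b_i\Big)^{1/2}\Big\}.$$
Define $\psi_j(s)=s^{-j/2}\prod_i(1+b_i/s)^{-1/2}$ and $d_b(s)=\sum_ib_i/(b_i+s)$. These satisfy
$$s\,\psi_j'(s)/\psi_j(s)=-\tfrac12\bigl(j-d_b(s)\bigr).\tag{7}$$
The following lemma is the main step of the paper.

**Lemma 5.** *The function $F$ is continuously differentiable. With $f(s)=-sF'(s)\ge0$,*

1. *$F/\psi_\ell$ is nonincreasing;*
2. *$(1-F)/\psi_{\ell-1}$ is nondecreasing;*
3. *$f/\psi_\ell$ is nondecreasing.*

**Proof.** *Step 1: Coordinates.* For $u\in\mathbb R^r\setminus\{0\}$, set
$$\omega=\Big(\sum_i\frac{s\,b_iu_i^2}{s+b_i}\Big)^{1/2},\qquad w=\Big(\omega,\Big(\frac{b_iu_i}{\sqrt{s+b_i}}\Big)_i\Big),\qquad v=\Big(-\omega,\Big(\frac{s\,u_i}{\sqrt{s+b_i}}\Big)_i\Big).$$
As $u$ varies, $w$ runs once through the nonzero boundary points of $\mathcal L_s$. The vector $v$ is the gradient at $w$ of $H_s(x)=\frac12(s\sum_{i\ge1}x_i^2/b_i-x_0^2)$, so it is an outward normal.

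Hence $(\theta,u)\mapsto x=w+\theta v$, with $\theta>0$, is a bijection onto the complement of $\mathcal L_s\cup\mathcal L_s^\circ$, where $\mathcal L_s^\circ$ is the polar cone, and $\Pi x=w$. With $y=\theta\sqrt s$,
$$\|\Pi x\|^2=\sum_ib_iu_i^2,\qquad\|x-\Pi x\|^2=y^2\|u\|^2 .$$
Neither expression involves $s$, which is the reason for this choice of coordinates.

Define nonnegative quadratic forms $q_j$, also independent of $s$, by the polynomial identity
$$\sum_ib_iu_i^2\prod_{i'\ne i}(b_{i'}+\xi)=\sum_{j=1}^rq_j(u)\,\xi^{r-j}.$$
We have $x_0=(1-\theta)\omega$ and $x_i=(b_i+\theta s)u_i/\sqrt{s+b_i}$. The Jacobian matrix of $(\theta,u)\mapsto x$ is thus diagonal apart from its first row and column. By a Schur complement, its determinant has absolute value
$$\prod_i\frac{b_i+\theta s}{\sqrt{s+b_i}}\cdot\frac1\omega\sum_i\frac{s\,b_iu_i^2}{s+b_i}\left(1+\frac{(1-\theta)s}{b_i+\theta s}\right)=\frac s\omega\prod_i(s+b_i)^{-1/2}\sum_{j=1}^rq_j(u)(\theta s)^{r-j}>0 .$$
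Substituting $\theta=y/\sqrt s$ gives
$$\mathrm dx=\sum_{j=1}^r\psi_{j-1}(s)\,\omega^{-1}q_j(u)\,y^{r-j}\,\mathrm dy\,\mathrm du.\tag{8}$$

*Step 2: Intrinsic volumes.* Introduce the measures
$$\mathrm dm_j=(2\pi)^{-(r+1)/2}\exp\Big(-\tfrac12\sum_ib_iu_i^2-\tfrac12y^2\|u\|^2\Big)q_j(u)\,y^{r-j}\,\mathrm dy\,\mathrm du,$$
which do not depend on $s$. In (5), the regions $\mathcal L_s^\circ$ and $\mathcal L_s$ contribute $\mathbb P\{g\in\mathcal L_s^\circ\}$ and $z^{r+1}\mathbb P\{g\in\mathcal L_s\}$. On the remaining region, insert (8) and substitute $(u,y)\to(zu,y/z)$. This removes $z$ from the exponential and multiplies the $j$th term by $z^j$. Comparing coefficients yields
$$\nu_j(s)=\psi_{j-1}(s)\int\omega^{-1}\,\mathrm dm_j,\qquad1\le j\le r.$$
Now $\omega$ increases with $s$, $\omega/\sqrt s$ decreases with $s$, and $\psi_{j-1}=\sqrt s\,\psi_j$. Therefore, for $1\le j\le r$,
$$\nu_j/\psi_{j-1}\ \text{ is nonincreasing},\qquad\nu_j/\psi_j\ \text{ is nondecreasing}.\tag{9}$$

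For the two extreme indices, let
$$h(y)=e^{y^2/2}\,\mathbb P\{g_0\ge y\}=(2\pi)^{-1/2}\int_0^\infty e^{-y\xi-\xi^2/2}\,\mathrm d\xi,$$
which is decreasing. The polar cone is given by $-x_0\ge(\sum_ib_ix_i^2/s)^{1/2}$. Integrating over $g_0$ and rescaling the other coordinates, we obtain
$$\nu_0=\mathbb P\{g\in\mathcal L_s^\circ\}=\psi_0(s)\ \mathbb E\,h\Big(\Big(\sum_i\frac{b_ig_i^2}{s+b_i}\Big)^{1/2}\Big),$$
$$\nu_{r+1}=\mathbb P\{g\in\mathcal L_s\}=\psi_r(s)\prod_ib_i^{1/2}\ \mathbb E\,h\Big(\Big(\sum_i\frac{s\,g_i^2}{s+b_i}\Big)^{1/2}\Big).$$
So the first half of (9) also holds for $j=r+1$, and the second half for $j=0$. Since $\psi_i/\psi_j=s^{(j-i)/2}$, claims 1 and 2 follow term by term from (6).

*Step 3: The derivative.* Let $D_s(x)=\|x-\Pi x\|^2$. The exponent in (5) equals
$$-\frac{\|x\|^2}{2z^2}-\frac{(1-z^{-2})D_s(x)}2 .$$
In the interiors of $\mathcal L_s$ and $\mathcal L_s^\circ$, we have $\partial_sD_s=0$.

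For fixed $x$ outside both cones, $w=\Pi x$ is smooth in $s$, by Step 1 and the implicit function theorem. Differentiating $H_s(w)=0$ gives $v^*\partial_sw=-\omega^2/(2s)$. Hence
$$s\,\partial_sD_s=-2s\theta\,v^*\partial_sw=\theta\omega^2=y\omega^2/\sqrt s .$$

The cone $\mathcal L_{s'}$ is obtained from $\mathcal L_s$ by multiplying $x_0$ by $\sqrt{s'/s}$. So $D_s(x)$ is locally Lipschitz in $s$, with constant $O(\|x\|^2)$, and dominated convergence lets us differentiate (5) under the integral. Using (8) and the substitution of Step 2, we find
$$2s\sum_j\nu_j'(s)z^j=-(1-z^{-2})\sum_{j=1}^rf_j(s)z^{j+1},\qquad f_j(s)=\psi_j(s)\int y\,\omega\,\mathrm dm_j .$$

Thus $2s\nu_j'=f_{j+1}-f_{j-1}$, where $f_j=0$ for $j\notin\{1,\dots,r\}$. After differentiation, the first sum in (6) telescopes to give $f=f_\ell$. This function is continuous and nonnegative, and claim 3 holds because $\omega$ increases with $s$. ∎

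## B Proofs of the error bounds

We first express the error on one vector in terms of the function $F$ of Appendix A.

**Lemma 6.** *Let $C\in\mathbb R^{m\times m}$ be positive definite with $m>\ell$, and let $a\ne0$ and $s_0>0$. There are $b_1,\dots,b_{m-1}>0$, depending on $C$, $a$, and $s_0$, such that*
$$\mathbb P\{\|Na\|^2\ge R_a(s_0)\}=F(s_0),\qquad d(s)-1\le d_b(s)\le d(s)\quad\text{for all }s>0 .$$

**Proof.** In distribution, $A\Omega=C^{1/2}G$ with $G$ standard Gaussian. The number $\|Na\|^2$ is the maximum of $(a^*u)^2/\|u\|^2$ over nonzero $u$ with $G^*C^{1/2}u=0$. Put $x=C^{1/2}u$. Then $\|Na\|^2\ge R_a(s_0)$ if and only if $\ker G^*$ contains a nonzero $x$ with $x^*Tx\le0$, where
$$T=C^{-1}-C^{-1/2}aa^*C^{-1/2}/R_a(s_0).$$

For $x=C^{1/2}(C+s_0I)^{-1}a$, we compute
$$Tx=C^{-1/2}\bigl[(C+s_0I)^{-1}a-a/s_0\bigr]=-x/s_0 .$$
So $-1/s_0$ is an eigenvalue of $T$. Order the $c_j$ decreasingly. By interlacing for rank-one perturbations, the other eigenvalues of $T$ are numbers $1/b_i$ with $c_i\ge b_i\ge c_{i+1}$. This gives the bounds on $d_b$.

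In an eigenbasis of $T$, the set $\{x:x^*Tx\le0\}$ is $\mathcal L_{s_0}\cup(-\mathcal L_{s_0})$. Since $\ker G^*$ is a uniformly random subspace of codimension $\ell$, the probability is $F(s_0)$. ∎

**Proof of Theorem 3.** The case $a=0$ is trivial. Assume first that $C$ is a positive definite matrix.

*Upper bounds.* Apply Lemma 6 with $s_0=\mu$. If $\mu\ge\mu_\ell$, then Lemma 5(1), (7), and $d_b\le d$ give
$$F(\mu)\le\frac{\psi_\ell(\mu)}{\psi_\ell(\mu_\ell)}=\exp\left(-\frac12\int_{\mu_\ell}^\mu(\ell-d_b(s))\frac{\mathrm ds}s\right)\le e^{-J_\ell^+(\mu)}.$$
If $\mu\le\mu_\ell$, then Lemma 5(2) and $d_b+1\ge d$ give
$$1-F(\mu)\le\frac{\psi_{\ell-1}(\mu)}{\psi_{\ell-1}(\mu_\ell)}=\exp\left(-\frac12\int_\mu^{\mu_\ell}(d_b(s)+1-\ell)\frac{\mathrm ds}s\right)\le e^{-J_\ell^-(\mu)}.$$
In the remaining cases, the bounds in (3) equal one.

*Lower bounds.* Let $\delta=e^{-J_{\ell+1}^+(\mu)}$, and take $b$ from Lemma 6 for any $s_0$. Choose $\lambda$ with $d_b(\lambda)=\ell-\frac12$. Differentiating claims 1 and 2 of Lemma 5 at $\lambda$ gives
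$$f(\lambda)\ge F(\lambda)/4,\qquad f(\lambda)\ge(1-F(\lambda))/4 .$$
Hence $f(\lambda)\ge1/8$. By claim 3, (7), and $\ell-d_b\le(\ell+1-d)_+$,
$$f(s)\ge\frac18\,\frac{\psi_\ell(s)}{\psi_\ell(\lambda)}\ge\frac\delta8\qquad\text{for }\lambda\le s\le s_1:=\max\{\lambda,\mu\}.\tag{10}$$

For the first bound in (4), take $s_0=\mu$. Claim 3 and (7) give $f(s)\ge f(s_1)(s/s_1)^{-\ell/2}$ for $s\ge s_1$. Therefore
$$F(\mu)\ge\int_{s_1}^\infty f(s)\frac{\mathrm ds}s\ge\frac{2f(s_1)}\ell\ge\frac\delta{4\ell}.$$

For the second bound, take $s_0=\mu/8$. Since $R_a(\mu/8)\ge R_a(\mu)/8$, it suffices to show that $F(s_0)\ge\delta/8$.

- If $es_0\le\lambda$, then claim 2 gives $1-F(s_0)\le(s_0/\lambda)^{1/4}\le e^{-1/4}<7/8$, so $F(s_0)>1/8$.
- If $es_0>\lambda$, then $[es_0,e^2s_0]\subset[\lambda,\mu]$. Integrating (10) against $\mathrm ds/s$ over this interval gives $F(s_0)\ge\delta/8$.

*General covariances.* Now let $C$ be a singular matrix or a trace-class operator. Restrict to the span of the first $M$ vectors $\varphi_j$, or all of them if there are fewer. Project $a$ onto this span, and replace each $c_j$ by $c_j+M^{-2}$.

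With the same Gaussian coefficients, the sample matrices converge in mean square to $Y=A\Omega$ as $M\to\infty$. Since $Y$ has rank $\ell$ almost surely, the squared residuals converge in probability to
$$\|Na\|^2=\|a\|^2-a^*Y(Y^*Y)^{-1}Y^*a .$$
The functions $d$ and $R_a$ converge locally uniformly. Hence $\mu_\ell$ and $J_\ell^\pm$ converge, and so do $\mu_{\ell+1}$ and $J_{\ell+1}^+$ when $\operatorname{rank}C>\ell+1$. The events in (3) are defined by strict inequalities and those in (4) by weak inequalities, so all four bounds pass to the limit by the portmanteau theorem. ∎

To pass to the Frobenius norm, let $a_i$ be the columns of $A$, or the images of an orthonormal basis if $A$ is an operator. Write
$$Z_i=\|Na_i\|^2,\qquad R_i=R_{a_i},\qquad Z=\sum_iZ_i=\|A-QQ^*A\|_{\rm F}^2,$$
so that $R=\sum_iR_i$. The $Z_i$ are dependent. We handle this by summing positive parts, a standard device (Meilijson & Nádas, 1979).

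**Proof of Theorem 2.** We have $R'(s)=\sum_j\|A^*\varphi_j\|^2c_j/(c_j+s)^2>0$. Thus $R'(s)$ is nonincreasing and $s^2R'(s)$ is nondecreasing. Also, $R(s)/s$ is nonincreasing. Finally, $R_i(0+)\le Z_i\le R_i(\infty)$ almost surely, because the samples are orthogonal to $\ker C$ and $R_i(\infty)=\|a_i\|^2$.

*The case $\ell=k+p$.* The function $J_\ell^+$ is convex in $\log s$ and has slope $p/2$ at $s=\mu$. Hence
$$e^{-J_\ell^+(s)}\le e^{-J_\ell(\mu)}(s/\mu)^{-p/2}\qquad\text{for all }s>0.\tag{11}$$
Let $s_-=p\mu/(p+2)$. Then
$$(Z-R(s_-))_+\le\sum_i(Z_i-R_i(s_-))_+=\sum_i\int_{s_-}^\infty\mathbf 1\{Z_i>R_i(s)\}\,R_i'(s)\,\mathrm ds .$$
Markov's inequality, (3), and (11) give
$$\mathbb P\{Z>R(\mu)\}\le e^{-J_\ell(\mu)}\,\frac{\int_{s_-}^\infty(s/\mu)^{-p/2}R'(s)\,\mathrm ds}{\int_{s_-}^\mu R'(s)\,\mathrm ds}.$$

The part of the numerator over $[s_-,\mu]$ is at most $(1+2/p)^{p/2}\le e$ times the denominator. Since $R'$ is nonincreasing, the rest is at most $2\mu R'(\mu)/(p-2)$, while the denominator is at least $2\mu R'(\mu)/(p+2)$. The ratio is therefore at most $e+(p+2)/(p-2)<6$. This proves the case $t=1$.

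For $t>1$, apply this result at $t^2\mu$, and use (11) together with $R(t^2\mu)\le t^2R(\mu)$.

*The case $\ell=k-p$.* Convexity now gives $e^{-J_\ell^-(s)}\le e^{-J_\ell(\mu)}(s/\mu)^{p/2}$ for all $s>0$. With $s_+=(p+2)\mu/p$,
$$(R(s_+)-Z)_+\le\sum_i\int_0^{s_+}\mathbf 1\{Z_i<R_i(s)\}\,R_i'(s)\,\mathrm ds,$$
and therefore
$$\mathbb P\{Z<R(\mu)\}\le e^{-J_\ell(\mu)}\,\frac{\int_0^{s_+}(s/\mu)^{p/2}R'(s)\,\mathrm ds}{\int_\mu^{s_+}R'(s)\,\mathrm ds}.$$

The part of the numerator over $[\mu,s_+]$ is at most $e$ times the denominator. Since $s^2R'(s)$ is nondecreasing, the rest is at most $2\mu R'(\mu)/(p-2)$, and the denominator is at least $2\mu R'(\mu)/(p+2)$. The ratio is again less than $6$. For $t>1$, apply this result at $\mu/t^2$, and use the convexity bound together with $R(\mu/t^2)\ge R(\mu)/t^2$.

*The inequality in (2).* The function $s\,d(s)$ is nondecreasing. So $d(s)\le k\mu/s$ for $s\le\mu$, and $d(s)\ge k\mu/s$ for $s\ge\mu$. In both cases,
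$$2J_\ell(\mu)\ge\int_{k\mu/\ell}^\mu\left(\ell-\frac{k\mu}s\right)\frac{\mathrm ds}s=\ell\log\frac\ell k-\ell+k\ge\frac{p^2}{2\max\{k,\ell\}}.$$
The last step is Taylor's theorem for $x\log(x/k)-x+k$ at $x=k$. ∎

**Proof of Theorem 4.** (a) Let $a=\sum_ig_ia_i$, where the $g_i$ are independent standard Gaussians, independent of $\Omega$. Then $R_a(\mu)$ is a nonnegative Gaussian quadratic form with mean $R(\mu)$ and second moment at most $3R(\mu)^2$. By the Paley–Zygmund inequality, $\mathbb P\{R_a(\mu)\ge R(\mu)/2\}\ge1/12$. Applying (4) conditionally on $a$ gives
$$\mathbb P\{\|Na\|^2\ge R(\mu)/16\}\ge\delta/96 .$$

Conditionally on $\Omega$, the variable $\|Na\|^2$ is $Z$ times a convex combination of $\chi_1^2$ variables. Since $\mathbb Ee^{\chi_1^2/4}=\sqrt2$, Jensen's and Markov's inequalities give
$$\mathbb P\{\|Na\|^2>uZ\}\le\sqrt2\,e^{-u/4}.$$
For $u=4\log(272/\delta)$, this is at most $\delta/192$. Hence $uZ\ge R(\mu)/16$ with probability at least $\delta/192$.

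(b) Let $a=\sum_j\|A^*\varphi_j\|\varphi_j$, so that $R_a=R$. Set
$$\tilde A=(aa^*+\varepsilon I/m)^{1/2},\qquad\tilde K=\tilde A^{-1}C\tilde A^{-1}.$$
Then $\tilde A\tilde K\tilde A^*=C$, and the ridge residual lies between $R$ and $R+\varepsilon$. The squared error is $\operatorname{Tr}(N\tilde A\tilde A^*)\ge\|Na\|^2$, so the first bound in (4) applies. ∎

We finish with the two corollaries.

**Proof of Corollary 1.** We have $K=KV_1K_{11}^{-1}V_1^*K+V_2SV_2^*$. Thus $C$ is the sum of a positive semi-definite matrix of rank at most $k$ and one of trace $\tau$. Weyl's inequality gives $\sum_{j>k}c_j\le\tau$, and so $d(s)\le k+\tau/s$.

Let $X=K^{1/2}V_1K_{11}^{-1}V_1^*$, with columns $x_i$. Put $\alpha_i=\|a_i-AK^{1/2}x_i\|^2$ and $\kappa_i=\|x_i\|^2$. The variational formula for the ridge residual, applied to each column, gives $R_i(s)\le\alpha_i+s\kappa_i$. Moreover, with $V=[V_1\ V_2]$,
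$$V^*(I-K^{1/2}X)V=\begin{bmatrix}0&0\\-K_{21}K_{11}^{-1}&I\end{bmatrix}.$$
Hence $\alpha:=\sum_i\alpha_i=\|\Sigma_2\|_{\rm F}^2+\eta$, while $\sum_i\kappa_i=\|X\|_{\rm F}^2=\kappa$.

If $\operatorname{rank}C\le\ell$, then $Z=R(0+)\le\alpha$. Otherwise $\tau>0$, and for $s\ge\tau/p$, (3) gives
$$\mathbb P\{Z_i>\alpha_i+s\kappa_i\}\le\exp\left(-\frac12\int_{\tau/p}^s\Big(p-\frac\tau\xi\Big)\frac{\mathrm d\xi}\xi\right)\le\Big(\frac{e\tau}{ps}\Big)^{p/2}.$$
Integrating over $s\ge s_*:=et^2\tau/p$ and summing over $i$, we obtain
$$\mathbb E\,(Z-\alpha-s_*\kappa)_+\le\frac{2s_*\kappa}{p-2}\,t^{-p}.$$
By Markov's inequality, $Z\le\alpha+ps_*\kappa/(p-2)$ except with probability $t^{-p}$. This is the first inequality.

For the second, let $\tau_0=\operatorname{Tr}(\Sigma_2^2K_{22})$. Then $\eta\le\kappa\|\Sigma_2K_{21}K_{11}^{-1/2}\|_{\rm F}^2=\kappa(\tau_0-\tau)$, and $\kappa\tau_0=k(\beta_k/\gamma_k)\|\Sigma_2\|_{\rm F}^2$. ∎

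**Proof of Corollary 2.** In the first case, $p=\ell-k\ge4L+2\sqrt{kL}$. Hence $p\ge4$ and $p(p-4L)\ge4kL$, that is, $p^2\ge4L\ell$. In the second case, $p=k-\ell\ge4$ and $p^2\ge4Lk$. In both cases, Theorem 2 with $t=1$ bounds the failure probability by $6e^{-L}=\delta$. If $\ell\ge\operatorname{rank}C$, which can happen only in the first case, then $Z=R(0+)<\varepsilon^2$ almost surely. ∎
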